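# WHEN CAN THE FRÉCHET DERIVATIVE BE FROZEN? A SHARP CRITERION FOR SIMPLIFIED ITERATIONS IN DIFFUSION COEFFICIENT IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplified iterations for nonlinear ill-posed problems evaluate the Fréchet derivative only at the initial guess. We study them for a standard test problem, the identification of $c\in H^m$, $m>d/2$, in $-\nabla\cdot(c\nabla u_j)=f_j$ from $L^2$ observations of $M$ states. The domain, sources, boundary values and initial guess are smooth. Suppose that $c$ is known outside a smooth interior subdomain $\omega$, and that the states of the initial guess are nowhere simultaneously flat. We prove that the properly scaled simplified Landweber and homotopy perturbation iterations converge for every coefficient near the initial guess if and only if the gradients of these states span $\mathbb R^d$ throughout $\overline\omega$. The frozen tangential cone condition is equivalent to the same property, so here it is necessary as well as sufficient. If $M<d$, then for a Baire-generic coefficient and exact data, the simplified Landweber, homotopy perturbation, Levenberg–Marquardt and regularized Gauss–Newton methods all fail to converge, even weakly, however their step lengths and regularization parameters are chosen. The same holds on a whole interval with one nonzero source and zero boundary values. There the simplified homotopy perturbation iteration also fails for generic, arbitrarily small source elements of every Hölder order.

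**MSC.** 65J15, 65J20, 65J22, 47J06, 35R30.

**Keywords.** Nonlinear ill-posed operator equations, Frozen derivative, Homotopy perturbation method, Tangential cone condition, Diffusion coefficient identification.

## 1. INTRODUCTION

Many identification problems for differential equations take the form
$$F(x)=y,\tag{1}$$
where $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. The solution $x^\dagger$ usually does not depend continuously on $y$, and only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. Regularization is therefore needed.

Hanke, Neubauer and Scherzer [8] analysed the Landweber iteration
$$x_{n+1}^\delta=x_n^\delta-\sigma F'(x_n^\delta)^*(F(x_n^\delta)-y^\delta),\tag{2}$$
started at an initial guess $x_0$, with a scaling factor $\sigma>0$. They proved local convergence under the tangential cone condition
$$\|F(x)-F(x')-F'(x)(x-x')\|\le\eta\|F(x)-F(x')\|,\qquad x,x'\in B_\rho(x_0),\tag{3}$$
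with $\eta<1/2$. For noisy data, the iteration is stopped at the first index $n_\delta$ with
$$\|F(x_{n_\delta}^\delta)-y^\delta\|\le\tau\delta.\tag{4}$$
The homotopy perturbation iteration of Cao, Han and Wang [4], [5] combines several linearized Landweber steps into one.

These methods need a new derivative at every step. Their *simplified*, or *frozen*, versions use only $A_0=F'(x_0)$. The simplified homotopy perturbation iteration of order $N$ is
$$x_{n+1}^\delta=x_n^\delta-\sigma\sum_{j=0}^{N-1}(I-\sigma A_0^*A_0)^jA_0^*(F(x_n^\delta)-y^\delta).\tag{5}$$
For $N=1$ this is the simplified Landweber iteration (cf. [10]). The case $N=2$ was introduced by Dixit [6], whose analysis rests on the frozen cone condition
$$\|F(x)-F(x')-A_0(x-x')\|\le\eta\|F(x)-F(x')\|,\qquad x,x'\in B_\rho(x_0).\tag{6}$$
Simplified Gauss–Newton and Levenberg–Marquardt methods are studied in [9], [14], [15]. Frozen Newton methods for relaxed formulations with a range invariance property are studied in [11].

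These works give sufficient conditions for convergence. They leave open whether conditions such as (6) are only a convenience of proof, or whether freezing can destroy the convergence of a method on a problem of practical interest. To address several methods at once, we consider the scheme
$$(I+s_nA_0^*A_0)(x_{n+1}^\delta-x_n^\delta)=-t_n\,p(A_0^*A_0)A_0^*(F(x_n^\delta)-y^\delta)-\beta_n(x_n^\delta-x_0),\tag{7}$$
with $x_0^\delta=x_0$. Here $p$ is a real polynomial with $p(0)=1$, and $0\le s_n\le t_n$, $0\le\beta_n\le1$. The parameters may depend on the data, and even on $x^\dagger$. The scheme contains:

- the iteration (5), with $s_n=\beta_n=0$, $t_n=N\sigma$ and $p(\lambda)=N^{-1}\sum_{j<N}(1-\sigma\lambda)^j$;
- simplified Landweber methods with arbitrary positive step lengths, with $p=1$ and $s_n=0$;
- the simplified Levenberg–Marquardt method ($\beta_n=0$) and iteratively regularized Gauss–Newton method ($\beta_n=1$), with $p=1$ and $s_n=t_n=1/\alpha_n$.

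We examine (7) for the identification of $c$ from the solutions of
$$-\nabla\cdot(c\nabla u_j)=f_j\ \text{ in }\Omega\subset\mathbb R^d,\qquad u_j=g_j\ \text{ on }\partial\Omega,\qquad j=1,\dots,M.\tag{8}$$
The data of (8) and the initial guess $c_0$ are smooth, and $u_j^0$ denotes the states of $c_0$. Condition (3) holds near $c_0$ for every $M$, so (2) converges locally. For the simplified methods we obtain the following results.

1. Let $c$ be unknown only in $\omega\Subset\Omega$, and let the $u_j^0$ be nowhere simultaneously flat on $\overline\omega$. Then (5), properly scaled, converges for all coefficients near $c_0$ if and only if (6) holds, and if and only if the $\nabla u_j^0$ span $\mathbb R^d$ throughout $\overline\omega$ (Theorem 8). Freezing thus requires $d$ experiments, although one positive source determines $c$.
2. If $M<d$ and the $u_j^0$ are not all constant where $c$ is unknown, then for a generic coefficient no method of the form (7) converges (Theorem 7).
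3. The same failure occurs for $d=M=1$ with a nonzero source and zero boundary values. No Hölder source condition restores the convergence of (5) there (Theorems 10 and 11).

The last case is the model problem of [6, Section 4], where (6) is regarded as a special case of (3). We shall see that in this problem (3) holds while (6) fails on every ball.

The mechanism is a change of sign. On oscillations of direction $\xi$ near a point $z$, the operator $A_0^*F'(c)$ acts approximately as a positive multiple of $\sum_j\partial_\xi u_j^0(z)\,\partial_\xi u_j(c)(z)$. If the gradients do not span, an arbitrarily small change of $c$ can make this number negative. The iteration then reconstructs such oscillations with the wrong sign.

For linear finite-dimensional problems, divergence caused by an unmatched adjoint is well known [7]. Testing an evolution with highly oscillating functions goes back to Lax [13]. Kuchment and Steinhauer [12] and Bal [2] showed that additional interior measurements can make a linearized problem elliptic, and [2] uses this for a fixed point iteration. The sufficiency part of Theorem 8 follows that idea and the convergence proof of [8]. To our knowledge, the necessity part and the nonlinear divergence theorems are new.

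## 2. DIVERGENCE ANALYSIS OF THE METHODS

We first isolate the obstruction in an abstract form. We allow $D(F)$ to be an open subset of an affine space $x_0+X$. A set is *meagre* if it is a countable union of nowhere dense sets, and a property is *generic* if it fails only on a meagre set. For exact data we omit the superscript $\delta$.

**ASSUMPTION 1.** There are bounded sets $K_1\subset K_2\subset\dots\subset D(F)$ which contain $x_0$ and whose interiors cover $D(F)$. There are also unit vectors $\phi_k\rightharpoonup0$ in $X$, positive numbers $\mu_k\to0$ and a continuous function $\kappa:D(F)\to\mathbb R$. Both $F$ and $\kappa$ are bounded on each $K_R$, and the following hold.

(i) Uniformly for $x$ in each $K_R$,
$$\mu_k^{-1}\langle F(x)-F(x_0),A_0\phi_k\rangle-\kappa(x)\langle x-x_0,\phi_k\rangle\to0 .$$

(ii) $\|\mu_k^{-1}A_0^*A_0\phi_k-\kappa(x_0)\phi_k\|\to0$.

(iii) If $\kappa(x^\dagger)<0$, then for each $R$ the quantity $\|F(x)-F(x^\dagger)\|$ is bounded away from zero on $\{x\in K_R:\kappa(x)>0\}$.

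By (ii), we have $\kappa(x_0)\ge0$ and $\|A_0\phi_k\|\to0$. For a given $k$ we write
$$b=\langle x^\dagger-x_0,\phi_k\rangle,\quad b_n=\langle x_n^\delta-x_0,\phi_k\rangle,\quad \kappa^\dagger=\kappa(x^\dagger),\quad\kappa_n=\kappa(x_n^\delta).$$
Since $\phi_k$ can be replaced by $-\phi_k$, we may always take $b\ge0$.

**LEMMA 1.** *Under Assumption 1 there is a null sequence $\varepsilon_k\ge\mu_k$ such that, for every $R$ and $p$, the following holds with a constant $C=C(R,p)$. Let $x^\dagger,x_n^\delta\in K_R$, and let $x_{n+1}^\delta$ be given by (7). If $s_n\ne0$, suppose also that $x_{n+1}^\delta\in K_R$. Then, for all $k$,*
$$(1+s_n\mu_k\kappa(x_0))(b_{n+1}-b_n)=-t_n\mu_k(\kappa_nb_n-\kappa^\dagger b+E_n)-\beta_nb_n,\tag{9}$$
*where $|E_n|\le C(\varepsilon_k+\delta/\mu_k)$, and*
$$\big|\mu_k^{-1}\langle F(x_n^\delta)-y,A_0\phi_k\rangle-(\kappa_nb_n-\kappa^\dagger b)\big|\le C\varepsilon_k.\tag{10}$$

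*Proof.* Countably many null sequences $(a_k^{(i)})_k$ are all $O(\varepsilon_k)$ for the single null sequence
$$\varepsilon_k=\mu_k+\sum_i2^{-i}\frac{|a_k^{(i)}|}{1+\sup_l|a_l^{(i)}|}.$$
Apply this to the suprema over $K_1,K_2,\dots$ of the absolute values in (i), to the norms in (ii), and to $\|A_0\phi_k\|$. Subtracting (i) at $x^\dagger$ from (i) at $x_n^\delta$ gives (10).

Write $p(\lambda)=1+\lambda p_1(\lambda)$. By (ii),
$$\|A_0p(A_0^*A_0)\phi_k-A_0\phi_k\|=\|p_1(A_0A_0^*)A_0(A_0^*A_0\phi_k)\|=O(\mu_k\varepsilon_k).$$
Hence
$$\langle p(A_0^*A_0)A_0^*(F(x_n^\delta)-y^\delta),\phi_k\rangle=\mu_k(\kappa_nb_n-\kappa^\dagger b)+O(\mu_k\varepsilon_k+\delta).$$
If $s_n\neq0$, then (ii) and the boundedness of $K_R$ also give
$$\langle A_0^*A_0(x_{n+1}^\delta-x_n^\delta),\phi_k\rangle=\mu_k\kappa(x_0)(b_{n+1}-b_n)+O(\mu_k\varepsilon_k).$$
Taking the inner product of (7) with $\phi_k$ and using $s_n\le t_n$, we obtain (9). □

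The exceptional set in the next theorem does not depend on the method.

**THEOREM 2.** *Let Assumption 1 hold. There is a meagre subspace $S\subset X$ with the following property. If $\kappa(x^\dagger)<0$ and $x^\dagger-x_0\notin S$, then no sequence generated by (7) with exact data both stays in some $K_R$ and satisfies $F(x_n)\to y$.*

*Proof.* Let $S=\{h:\sup_k|\langle h,\phi_k\rangle|/\varepsilon_k<\infty\}$. Since $\|\phi_k\|/\varepsilon_k\to\infty$, this subspace is meagre by the Banach–Steinhaus theorem.

Suppose that such a sequence exists, and enlarge $R$ so that $x^\dagger\in K_R$. Put $\bar\kappa=\sup_{K_R}|\kappa|$ and $\theta=|\kappa^\dagger|/(2\bar\kappa)$. By (iii), there is $n_1$ with $\kappa_n\le0$ for all $n\ge n_1$.

By (9), $|b_{n+1}|\le|b_n|+O(t_n\mu_k)$, and $b_0=0$. Thus $|b_{n_1}|\le C'\varepsilon_k$ with $C'$ independent of $k$. As $x^\dagger-x_0\notin S$, we can fix $k$ so that $b>0$ and
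$$C'\varepsilon_k\le\theta b,\qquad C\varepsilon_k\le\tfrac14|\kappa^\dagger|b.$$

We claim that $b_n\le\theta b$ for all $n\ge n_1$. This holds for $n=n_1$. If it holds for some $n\ge n_1$, then $-\bar\kappa\le\kappa_n\le0$ gives
$$\kappa_nb_n-\kappa^\dagger b\ge-\bar\kappa\theta b+|\kappa^\dagger|b=\tfrac12|\kappa^\dagger|b.$$
The bracket on the right of (9) is therefore positive, and
$$b_{n+1}\le\Big(1-\frac{\beta_n}{1+s_n\mu_k\kappa(x_0)}\Big)b_n\le\max\{b_n,0\}\le\theta b.$$
This proves the claim. Now (10) gives $\langle F(x_n)-y,A_0\phi_k\rangle\ge\frac14\mu_k|\kappa^\dagger|b$ for all $n\ge n_1$, which contradicts $F(x_n)\to y$. □

For the iteration (5), the failure persists under perturbations of the solution and of the data.

**THEOREM 3.** *Let Assumption 1 hold, and consider (5) with any fixed $N\ge1$ and $\sigma>0$.*

*(a) For each $R$ there is an open dense subset $O_R$ of $\{x\in\operatorname{int}K_R:\kappa(x)<0\}$ with the following property. For every $x^\dagger\in O_R$ there is $\gamma>0$ such that, for all data with $0\le\delta\le\gamma$,*
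$$\|F(x_n^\delta)-y^\delta\|\ge\gamma\qquad\text{as long as }x_0^\delta,\dots,x_n^\delta\in K_R.$$
*In particular, for small $\delta$ the rule (4) is not met before the iterates leave $K_R$.*

*(b) Every $x^\dagger$ with $\kappa(x^\dagger)<0$ is an unstable fixed point. That is, for some $\rho>0$ there are starting points arbitrarily close to $x^\dagger$ whose iterates, computed with exact data and the same $A_0$, leave $B_\rho(x^\dagger)$. Moreover, the inequality in (6) fails on every ball around $x^\dagger$, for every $\eta\le1$.*

*Proof.* Put $t=N\sigma$ and $\bar\kappa=\sup_{K_R}|\kappa|$.

(a) Let $O_R$ consist of those $x^\dagger\in\operatorname{int}K_R$ with $\kappa^\dagger<0$ for which some $k$ satisfies
$$t\mu_k\bar\kappa\le1,\qquad|\kappa^\dagger b|>2C\varepsilon_k.$$
This set is open. If $x\in\operatorname{int}K_R$, $\kappa(x)<0$ and $r>0$ is small, then $x+r\phi_k\in O_R$ for large $k$, because $\langle x+r\phi_k-x_0,\phi_k\rangle\to r$. So $O_R$ is dense.

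Fix $x^\dagger\in O_R$ and such a $k$, with $b>0$, and let $\delta\le\mu_k\varepsilon_k$. Then $|E_n|<|\kappa^\dagger|b$, and (9) reads
$$b_{n+1}=(1-t\mu_k\kappa_n)b_n-t\mu_k(|\kappa^\dagger|b+E_n).$$
By induction, $b_n\le0$ while the iterates stay in $K_R$. If $\kappa_n\le0$, then (10) gives $\langle F(x_n^\delta)-y,A_0\phi_k\rangle\ge\frac12\mu_k|\kappa^\dagger|b$. If $\kappa_n>0$, we use (iii). In both cases $\|F(x_n^\delta)-y\|\ge2\gamma$ for some $\gamma\in(0,\mu_k\varepsilon_k]$ independent of $n$ and of the data. This proves (a).

(b) Choose $R$ and $\rho$ so that $B_\rho(x^\dagger)\subset K_R$ and $\kappa\le\kappa^\dagger/2$ on this ball. Given $0<r<\rho$, take $k$ with $|b|\le r/8$ and $C\varepsilon_k\le|\kappa^\dagger|r/16$, and start at $x=x^\dagger+r\phi_k$. Initially $b_n\ge r/2$. Whenever $b_n\ge r/2$ and the iterate lies in $B_\rho(x^\dagger)$,
$$\kappa_nb_n-\kappa^\dagger b+C\varepsilon_k\le-|\kappa^\dagger|r/16.$$
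By (9), $b_n$ then increases by at least $t\mu_k|\kappa^\dagger|r/16$. Hence the iterates leave the ball.

At the starting point, the same inequality and (10) give $\langle F(x)-F(x^\dagger),A_0(x-x^\dagger)\rangle<0$. Condition (6) would bound this quantity below by $(1-\eta)\|F(x)-F(x^\dagger)\|^2\ge0$. □

## 3. CONVERGENCE CRITERION FOR THE DIFFUSION PROBLEM

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $f_j\in C^\infty(\overline\Omega)$ and $g_j\in C^\infty(\partial\Omega)$. Let $c_0\in C^\infty(\overline\Omega)$ be strictly positive, and fix an integer $m>d/2$. We consider two settings:

- the *full setting*, where $\omega=\Omega$ and $X=H^m(\Omega)$;
- the *interior setting*, where $\omega\Subset\Omega$ is a smooth subdomain and $X=H_0^m(\omega)$, extended by zero.

In both, $X$ has the inner product $\sum_{|\alpha|\le m}\int\partial^\alpha v\,\partial^\alpha w$, and $Y=L^2(\Omega)^M$. We put $F(c)=u(c)=(u_1,\dots,u_M)$, with $u_j$ as in (8), and $u^0=u(c_0)$. Further,
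$$D(F)=\{c\in c_0+X:\min_{\overline\Omega} c>0\},\qquad K_R=\{c\in c_0+X:\|c-c_0\|\le R,\ c\ge c_0/(2R)\}.$$
Let $T_c=-\nabla\cdot(c\nabla\,\cdot\,)$ with zero Dirichlet values. We shall use the embedding $H^m\subset C^{1/4}(\overline\Omega)$ and the continuity of the multiplication (cf. [3])
$$H^{s_1}\times H^{s_2}\to H^s\qquad\text{for }s_1,s_2\ge s\ge0,\quad s_1+s_2-s>d/2.\tag{11}$$
Note that $m-1/4>d/2$.

**LEMMA 4.** *For $s\in\{1,m\}$ and $c\in D(F)$, the map $T_c:H^{s+1}\cap H_0^1\to H^{s-1}$ is an isomorphism. Both $T_c^{-1}$ and $u(c)\in(H^{m+1})^M$ are real analytic in $c$ and bounded on each $K_R$. For $w\in Y$,*
$$\begin{aligned}\langle F(c)-F(\tilde c),w\rangle&=-\sum_j\int(c-\tilde c)\,\nabla u_j(\tilde c)\cdot\nabla T_c^{-1}w_j,\\ \langle F'(c)h,w\rangle&=-\sum_j\int h\,\nabla u_j(c)\cdot\nabla T_c^{-1}w_j.\end{aligned}\tag{12}$$

*Proof.* We have $c^{-1}T_c=-\Delta-c^{-1}\nabla c\cdot\nabla$, and $c^{\pm1}$ is bounded in $H^m$ on $K_R$. By (11), the second term is bounded from $H^{s+3/4}$ to $H^{s-1}$. Thus $T_c$ is Fredholm of index zero, and
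$$\|v\|_{H^{s+1}}\le C_R(\|T_cv\|_{H^{s-1}}+\|v\|_{H^{s+3/4}}).$$
Interpolation and the energy estimate $\|v\|_{H^1}\le C_R\|T_cv\|_{L^2}$ remove the last term. This gives invertibility and the bounds. Analyticity follows because $T_c$ is linear in $c$. Finally,
$$T_c(u_j(c)-u_j(\tilde c))=\nabla\cdot((c-\tilde c)\nabla u_j(\tilde c)),$$
which yields (12). □

**LEMMA 5.** *For every $z_*\in\omega$ and every unit vector $\xi\in\mathbb R^d$, Assumption 1 holds with*
$$\kappa(c)=\frac{1}{c_0(z_*)c(z_*)}\sum_j\partial_\xi u_j^0(z_*)\,\partial_\xi u_j(c)(z_*).$$

*Proof.* Take a real $a\in C_c^\infty(\mathbb R^d)$ with $\|a\|_{L^2}=1$. For large $k$ define
$$\psi_k(z)=k^{d/4}a(k^{1/2}(z-z_*))\,e^{ik\xi\cdot(z-z_*)},\qquad[v]_s=k^s\int v\psi_k .$$
All terms $o(1)$ below tend to zero as $k\to\infty$, uniformly over the bounded sets indicated.

*Step 1: rules for $[\,\cdot\,]_s$.* Since $\hat a$ decays rapidly, the $L^2$ norm of $\hat\psi_k$ on the ball of radius $k/2$ about the origin decays faster than any power of $k$. Hence, for every real $s\ge0$,
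$$\Big|\int v\psi_k\Big|\le C_sk^{-s}\|v\|_{H^s}.\tag{13}$$
In particular, $[v]_s=o(1)$ for $v$ bounded in $H^{s+1/4}$, and so for every fixed smooth $v$. Integrating by parts and applying (13) with $\partial_la$ in place of $a$, we get
$$[\partial_lv]_{s-1}=-i\xi_l[v]_s+o(1)\qquad\text{for $v$ bounded in $H^s$, }s\ge1.\tag{14}$$
For an integer $s\ge m$ and $v,w$ bounded in $H^s$, we also have
$$[vw]_s=v(z_*)[w]_s+w(z_*)[v]_s+o(1).\tag{15}$$
Indeed, (14) gives $[vw]_s=i^s[\partial_\xi^s(vw)]_0+o(1)$. In the Leibniz expansion, the terms $\partial_\xi^lv\,\partial_\xi^{s-l}w$ with $0<l<s$ are bounded in $H^{1/4}$ by (11), so they contribute $o(1)$. In the two remaining terms the undifferentiated factor may be replaced by its value at $z_*$, because it is bounded in $C^{1/4}$ and the support of $\psi_k$ shrinks to $z_*$. Applying (14) again gives (15).

*Step 2: the state equation and its adjoint.* From now on, coefficients outside square brackets are evaluated at $z_*$. Apply $[\,\cdot\,]_{m-1}$ to (8), and to the equation $\nabla\cdot(c_0\nabla(A_0h)_j+h\nabla u_j^0)=0$. For $c\in K_R$ and $h$ bounded in $X$, Lemma 4, (14) and (15) give
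$$\begin{aligned}[u_j(c)-u_j^0]_{m+1}&=-i\,\frac{\partial_\xi u_j(c)}{c}\,[c-c_0]_m+o(1),\\ [(A_0h)_j]_{m+1}&=-i\,\frac{\partial_\xi u_j^0}{c_0}\,[h]_m+o(1).\end{aligned}\tag{16}$$

Let $w$ be bounded in $(H^{m+1})^M$. As $c_0$ is smooth, $q_j=T_{c_0}^{-1}w_j$ is bounded in $H^{m+3}$. The same rules give
$$c_0[q_j]_{m+3}=[w_j]_{m+1}+o(1),\qquad[-\nabla u_j^0\cdot\nabla q_j]_{m+2}=i\,\partial_\xi u_j^0\,[q_j]_{m+3}+o(1).$$
Put $\tilde\phi_k=k^{-m}\operatorname{Re}\psi_k\in X$. By (12),
$$k^{2m+2}\langle w,A_0\tilde\phi_k\rangle=\operatorname{Re}\sum_ji\,\frac{\partial_\xi u_j^0}{c_0}\,[w_j]_{m+1}+o(1).\tag{17}$$
By (16), the right side is $\kappa(c)\operatorname{Re}[c-c_0]_m+o(1)$ for $w=F(c)-F(c_0)$. It is $\kappa(c_0)\operatorname{Re}[h]_m+o(1)$ for $w=A_0h$.

*Step 3: conclusion.* In $L^2$, the function $k^{-m}\partial^\alpha\psi_k$ equals $(i\xi)^\alpha\psi_k+o(1)$ if $|\alpha|=m$, and is $o(1)$ if $|\alpha|<m$. With $\ell=\sum_{|\alpha|=m}\xi^{2\alpha}>0$, this and (14) give
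$$\langle h,\tilde\phi_k\rangle=\ell\operatorname{Re}[h]_m+o(1)\qquad\text{for $h$ bounded in $X$}.\tag{18}$$
The Riemann–Lebesgue lemma gives $\|\tilde\phi_k\|^2\to\ell/2$. Set $\phi_k=\tilde\phi_k/\|\tilde\phi_k\|$ and $\mu_k=k^{-2m-2}/\ell$. Then $\phi_k\rightharpoonup0$, since $\phi_k\to0$ in $L^2$.

Property (i) follows from (17) and (18). So does (ii), on taking the supremum over $\|h\|\le1$. For (iii), let $c_n\in K_R$ and $u(c_n)\to u(c^\dagger)$ in $L^2$. The $H^{m+1}$ bound gives convergence in $C^1$, so $\kappa(c^\dagger)<0$ implies $\kappa(c_n)<0$ for large $n$. The continuity and boundedness requirements follow from Lemma 4. □

Let $U$ be the open set of all $c\in D(F)$ such that
$$\sum_j\partial_\xi u_j^0(z)\,\partial_\xi u_j(c)(z)<0\qquad\text{for some }z\in\overline\omega,\ \xi\in\mathbb R^d.\tag{19}$$
By continuity and homogeneity, it suffices to use a countable dense set of pairs with $z\in\omega$ and $|\xi|=1$.

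We call $u^0$ *flat* at $z$ if all derivatives of positive order of all the $u_j^0$ vanish there. This cannot happen if some $f_j(z)\ne0$.

**LEMMA 6.** *Let $z_*\in\overline\omega\cap\Omega$. Suppose that $u^0$ is not flat at $z_*$ and that the vectors $\nabla u_j^0(z_*)$ do not span $\mathbb R^d$. Then $c_0\in\overline U$. If one of these vectors is nonzero, then $U$ is dense in $D(F)$.*

*Proof.* Let $P:\mathbb R^d\to\mathbb R^M$ be the first nonzero homogeneous term in the Taylor expansion of $u^0(z_*+\cdot)-u^0(z_*)$, and let $l\ge1$ be its degree. Since $\omega$ is smooth, there is an open half-space $H$ such that, for each $\zeta\in H$, we have $z_*+r\zeta\in\omega$ for small $r>0$.

We choose a unit vector $\xi$ and $\theta\in\mathbb R^M$ as follows, and put $\Lambda(c)=\theta\cdot\partial_\xi u(c)(z_*)$.

- If $l=1$, take $\xi$ with $\partial_\xi u^0(z_*)=0$ and $\zeta$ with $\theta:=\partial_\zeta u^0(z_*)\ne0$. At the point $z_*$ and in the direction $\xi+r\zeta$, the sum in (19) equals $r(\Lambda(c)+O(r))$. So $c\in U$ whenever $\Lambda(c)\ne0$.
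- If $l\ge2$, take $\xi$ and $\zeta\in H$ with $\theta:=\partial_\xi P(\zeta)\ne0$. At the point $z_*+r\zeta$ and in the direction $\xi$, the sum equals $r^{l-1}(\Lambda(c)+o(1))$ as $r\downarrow0$. So $c\in U$ whenever $\Lambda(c)<0$.

In both cases $\Lambda(c_0)=0$, and $Q=\theta\cdot P$ is a nonzero polynomial. The function $\Lambda$ is analytic on the convex set $D(F)$. Both assertions therefore follow once we show that $\Lambda'(c_0)\ne0$.

Let $G(z',z)$ be the Green function of $T_{c_0}$, and put $W(z)=\xi\cdot\nabla_{z'}G(z_*,z)$. For $h\in C_c^\infty(\omega\setminus\{z_*\})$,
$$\Lambda'(c_0)h=-\int h\,\nabla(\theta\cdot u^0)\cdot\nabla W.$$
Suppose that $\Lambda'(c_0)=0$. Then $\nabla(\theta\cdot u^0)\cdot\nabla W=0$ in $\omega\setminus\{z_*\}$.

If $d=1$, the explicit Green function gives $W'(z)=-\xi\big(c_0(z_*)c_0(z)\int_\Omega c_0^{-1}\big)^{-1}\ne0$ for $z\ne z_*$. Hence $\theta\cdot u^0$ is constant on $\omega$, contradicting $Q\ne0$.

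If $d\ge2$, we use the standard fact that at an interior point the leading singularity of $G$ and its derivatives is that of the fundamental solution of $-c_0(z_*)\Delta$ (cf. [17, Chapter 7]). Thus, with a constant $C_*\ne0$,
$$\lim_{r\downarrow0}r^d\nabla W(z_*+r\zeta)=C_*\frac{|\zeta|^2\xi-d(\xi\cdot\zeta)\zeta}{|\zeta|^{d+2}},\qquad\zeta\ne0.$$
Also $r^{1-l}\nabla(\theta\cdot u^0)(z_*+r\zeta)\to\nabla Q(\zeta)$. By Euler's identity,
$$|\zeta|^2\partial_\xi Q(\zeta)=dl\,(\xi\cdot\zeta)Q(\zeta)$$
on $H$, and hence on $\mathbb R^d$. This says that $|\zeta|^{-dl}Q(\zeta)$ is constant on each line parallel to $\xi$ which misses the origin. The function tends to zero at infinity, since $dl>l$. So $Q=0$, again a contradiction. □

We call $c^\dagger\in D(F)$ *recoverable* if, for some choice of $p,s_n,t_n,\beta_n$, the iterates (7) with exact data $y=F(c^\dagger)$ stay in $D(F)$ and converge weakly to some solution of (1) in $D(F)$.

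**THEOREM 7.** *In both settings the following hold.*

*(a) The recoverable coefficients in $U$ form a meagre set.*

*(b) For any $N$, $\sigma$ and $R$, the conclusion of Theorem 3(a) holds on an open dense subset of $U\cap\operatorname{int}K_R$. The conclusions of Theorem 3(b) hold at every point of $U$.*

*(c) If $M<d$ and $u^0$ is not constant on $\omega$, then $U$ is dense in $D(F)$. Hence a generic coefficient is not recoverable.*

*Proof.* Let $c_n\in D(F)$ converge weakly to a solution $c\in D(F)$. Then $c_n$ is bounded and converges uniformly, so it stays in some $K_R$. By (12), $F(c_n)\to y$.

By Lemma 5, $U$ is a countable union of sets $\{\kappa<0\}$ for which Assumption 1 holds. Theorems 2 and 3 now give (a) and (b). For (c), apply Lemma 6 at a point of $\omega$ where some $\nabla u_j^0$ is nonzero. □

The set in (b) is open, so in case (c) it contains $C^\infty$ coefficients arbitrarily close to $c_0$. We can now prove the main result.

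**THEOREM 8.** *Consider the interior setting, and suppose that $u^0$ is not flat at any point of $\overline\omega$. Fix $N\ge1$ and $\sigma>0$ with $\sigma\|A_0\|^2\le1$. The following are equivalent.*

*(a) The vectors $\nabla u_1^0(z),\dots,\nabla u_M^0(z)$ span $\mathbb R^d$ for every $z\in\overline\omega$.*

*(b) The frozen cone condition (6) holds on some ball around $c_0$, with some $\eta<1$.*

*(c) For every $c^\dagger$ in some ball around $c_0$, the iteration (5) with exact data converges to $c^\dagger$ in $H^m$.*

*(d) Every $c^\dagger$ in some ball around $c_0$ is recoverable.*

*In this case, for $c^\dagger$ near $c_0$ and $\tau\ge16N$, the rule (4) terminates for every $\delta>0$, and $c_{n_\delta}^\delta\to c^\dagger$ as $\delta\to0$.*

*Proof.* Clearly (c) implies (d). If (a) fails, Lemma 6 shows that every ball around $c_0$ meets $U$ in a nonempty open set. By Theorem 7 and Baire's theorem, (b) and (d) both fail. It remains to derive (b), (c) and the last assertion from (a).

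*Step 1: a lower bound for $A_0$.* Write $\|\cdot\|_{-s}$ for the norm of $H^{-s}(\mathbb R^d)$. We claim that
$$\|h\|_{-1}\le C\|A_0h\|,\qquad h\in X.\tag{20}$$
Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline\omega$. Testing $\nabla\cdot(h\nabla u_j^0)=T_{c_0}(A_0h)_j$ with $\chi v$, where $v\in H^2(\mathbb R^d)$, gives
$$\|\nabla\cdot(h\nabla u_j^0)\|_{-2}\le C\|A_0h\|.$$
By (a), there are vector fields $a_j\in C_c^\infty(\Omega)^d$ with $\sum_ja_j(\nabla u_j^0)^T=I$ near $\overline\omega$. With $V=\sum_ja_j\Delta u_j^0$,
$$\nabla h+Vh=\sum_ja_j\,\nabla\cdot(h\nabla u_j^0).$$
Consequently $\|\nabla h+Vh\|_{-2}\le C\|A_0h\|$, and $\|h\|_{-1}\le C(\|A_0h\|+\|h\|_{-2})$.

If (20) were false, there would be $h_n$ with $\|h_n\|_{-1}=1$ and $A_0h_n\to0$. By Rellich's theorem, a subsequence converges in $H^{-2}$. The last two inequalities show that the limit $h$ is nonzero and satisfies $\nabla h=-Vh$ on $\mathbb R^d$. It is therefore smooth, and it solves a linear differential equation along every line. Since its support is compact, $h=0$. This contradiction proves (20). In particular, $A_0$ is injective.

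*Step 2: the cone condition.* Let $c,\tilde c\in B_\rho(c_0)$ with $\rho$ small, and put $h=c-\tilde c$. By (12),
$$\langle F(c)-F(\tilde c)-A_0h,w\rangle=-\int h\,\chi\sum_j\big(\nabla u_j(\tilde c)\cdot\nabla T_c^{-1}w_j-\nabla u_j^0\cdot\nabla T_{c_0}^{-1}w_j\big).$$
By Lemma 4 and (11), the sum has $H^1$ norm at most $C\rho\|w\|$. With (20) we obtain
$$\|F(c)-F(\tilde c)-A_0h\|\le C\rho\|A_0h\|.$$
Hence (6) holds with $\eta=C\rho/(1-C\rho)$, which proves (b).

*Step 3: convergence.* This step follows [8]. Choose $\rho$ so that (6) holds on $B_{2\rho}(c_0)$ with $\eta=1/(8N)$, and let $c^\dagger\in B_\rho(c_0)$. Put
$$e_n=c_n^\delta-c^\dagger,\qquad r_n=F(c_n^\delta)-y^\delta,\qquad P=\sigma\sum_{j<N}(I-\sigma A_0A_0^*)^j.$$
Then $e_{n+1}=e_n-A_0^*Pr_n$, with $\sigma I\le P\le N\sigma I$ and $A_0A_0^*P\le I$. If $c_n^\delta\in B_\rho(c^\dagger)$, then $\|r_n-A_0e_n\|\le\eta\|r_n\|+2\delta$. If also $\|r_n\|\ge16N\delta$, it follows that
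$$\|e_{n+1}\|^2-\|e_n\|^2\le-\langle Pr_n,r_n\rangle+2\|Pr_n\|\,\|r_n-A_0e_n\|\le-\tfrac\sigma2\|r_n\|^2.\tag{21}$$
So the iterates stay in $B_\rho(c^\dagger)$ until they are stopped, and $n_\delta<\infty$ for $\delta>0$.

For $\delta=0$, (21) gives $\sum\|r_n\|^2<\infty$. Since $\|A_0e_n\|\le2\|r_n\|$ and $A_0$ is injective, $e_n\rightharpoonup0$. Infinitely many $n$ satisfy $\|r_n\|=\min_{i\le n}\|r_i\|$. For these $n$ and any $l<n$,
$$\|e_n\|^2=\langle e_n,e_l\rangle-\sum_{i=l}^{n-1}\langle A_0e_n,Pr_i\rangle\le\langle e_n,e_l\rangle+2N\sigma\sum_{i\ge l}\|r_i\|^2.$$
Letting $n\to\infty$ and then $l\to\infty$ shows that the decreasing sequence $\|e_n\|$ tends to zero. This proves (c).

Finally let $\delta\to0$. Each fixed iterate depends continuously on the data. If $n_\delta=n$ along a subsequence, then $F(c_n)=y$, and so $c_{n_\delta}^\delta\to c_n=c^\dagger$ by (6) and (20). If $n_\delta\to\infty$, then (21) gives $\limsup\|c_{n_\delta}^\delta-c^\dagger\|\le\|c_n-c^\dagger\|$ for every $n$. The last assertion follows. □

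**REMARK 9.** Condition (a) needs $M\ge d$, and $M=d$ is attained with $u_j^0(z)=z_j$. The extra experiments are required only by the freezing. Indeed, (12) and an integration by parts give, with $h=c-\tilde c$,
$$\langle F(c)-F(\tilde c)-F'(c)h,w\rangle=-\sum_j\int(u_j(c)-u_j(\tilde c))\,\nabla\cdot(h\nabla T_c^{-1}w_j).$$
By (11), condition (3) thus holds with $\eta=O(\rho)$ in both settings and for every $M$, as observed for $d=1$ in [8].

Moreover, in the interior setting one source $f>0$ determines $c$ (cf. [16]). If $F(c)=F(\tilde c)=u$, then $v=h/c$ satisfies $c\nabla u\cdot\nabla v=fv$. Multiplying by $v$ and integrating gives $\frac12\int fv^2=\int fv^2$, so $v=0$. For such a source and $d\ge2$, the properly scaled iteration (2) converges to every $c^\dagger$ near $c_0$, while for generic $c^\dagger$ no iteration (7) does.

## 4. THE ONE-DIMENSIONAL EXAMPLE

We now take the model problem of [6]. This is the full setting with $\Omega=(0,1)$, $X=H^1(0,1)$, $M=1$, zero boundary values and a smooth source $f\not\equiv0$.

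Put $J=c_0(u^0)'$. This smooth function takes both signs, because $u^0\not\equiv0$ vanishes at both endpoints. Integrating (8) gives
$$c\,u(c)'=J+L(c),\qquad L(c)=-\int_0^1\frac Jc\Big/\int_0^1\frac1c.\tag{22}$$
The sign in (19) is reversed on the open set
$$Z(c)=\{z\in(0,1):J(z)(J(z)+L(c))<0\},$$
which is nonempty exactly when $L(c)\ne0$. On $Z(c^\dagger)$ the iteration behaves like a backward evolution, and convergence forces smoothness.

**THEOREM 10.** *For this problem the following hold.*

*(a) The set $U=\{c\in D(F):L(c)\ne0\}$ is open and dense. Hence a generic coefficient is not recoverable, and (6) fails on every ball for every $\eta\le1$.*

*(b) Let $N\ge1$ and $\sigma>0$. If the iterates (5) with exact data stay in $D(F)$ and converge weakly to $c^\dagger$, then $c^\dagger$ is of class $C^\infty$ on $Z(c^\dagger)$.*

*Proof.* The function $L$ is analytic, and $L'(c_0)h=\int Jhc_0^{-2}\big/\int c_0^{-1}$ is a nonzero functional. So (a) follows from Theorem 7.

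For (b), note that $c_n$ is bounded in $H^1$ and bounded away from zero. Also $c_n\to c^\dagger$ uniformly, and $L(c_n)\to L(c^\dagger)$. Local spaces below refer to $Z=Z(c^\dagger)$. Assume that $(c_n)$ is bounded in $H^s_{\rm loc}$ for some $s\ge1$, so that also $c^\dagger\in H^s_{\rm loc}$. We show that $(c_n)$ is then bounded in $H_{\rm loc}^{s+1/4}$. Starting from $s=1$, this proves (b).

*Step 1: a local equation.* By (22) and (12),
$$c_0(A_0h)'=-h(u^0)'+L'(c_0)h,\qquad(A_0^*w)''=A_0^*w+(u^0)'q',\qquad-(c_0q')'=w,\tag{23}$$
where $q=T_{c_0}^{-1}w$. Thus, on bounded subsets of $X$ and $Y$, the operator $A_0$ gains one local derivative and $A_0^*$ gains three. If $w$ is bounded in $L^2$ and in $H^{s+1}_{\rm loc}$, two differentiations show that $(A_0^*w)''''+Jc_0^{-2}w'$ is bounded in $H_{\rm loc}^{s+1}$.

By (22), $r_n=u(c_n)-u(c^\dagger)$ is bounded in $H_{\rm loc}^{s+1}$. With $t=N\sigma$, we have $c_{n+1}-c_n=-tA_0^*p(A_0A_0^*)r_n$, and $p(A_0A_0^*)r_n-r_n$ is bounded in $H_{\rm loc}^{s+5}$. Hence $c_{n+1}-c_n$ is bounded in $H_{\rm loc}^{s+4}$, and
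$$(c_{n+1}-c_n)''''=t\Big(\frac{Q_n}{c_n}-\frac Q{c^\dagger}\Big)+\varrho_n.\tag{24}$$
Here $Q_n=J(J+L(c_n))/c_0^2$ and $Q=J(J+L(c^\dagger))/c_0^2$, and $\varrho_n$ is bounded in $H_{\rm loc}^{s+1}$.

*Step 2: localization in frequency.* Let $\Delta_j$, $j\ge0$, be the Littlewood–Paley operators on $\mathbb R$ for frequencies of size $2^j$. Write $\approx$ for equality up to a term of $L^2$ norm at most $C2^{-j(s+1/2)}$, with $C$ independent of $n$ and $j$. For $v,w$ bounded in $H^s(\mathbb R)\subset C^{1/2}(\mathbb R)$,
$$\Delta_j(vw)\approx v\Delta_jw+w\Delta_jv.\tag{25}$$
This follows from Bony's decomposition [1, Chapter 2]. Its remainder is bounded in $H^{s+1/2}$. In each paraproduct, replacing the low-frequency part of a factor by the factor itself, and commuting that factor with $\Delta_j$, both produce errors of relative size $O(2^{-j/2})$.

Let $I_0\subset Z$ be a compact interval. Take $\chi,\tilde\chi\in C_c^\infty(\operatorname{int}I_0)$ with $\tilde\chi=1$ on $\operatorname{supp}\chi$. Define $a_n=-Q_n/c_n^2$ and $a=-Q/(c^\dagger)^2$ on $I_0$, and extend them by their endpoint values. Then $a\ge2\alpha$ for some $\alpha>0$, and $a_n\to a$ uniformly on $\mathbb R$.

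Put $w_n=\tilde\chi/c_n$. Applying (25) in turn to $(\chi Q_n)w_n$, to $(\chi c_n)w_n=\chi$, and to $\tilde\chi^2(\chi c_n)=\chi c_n$, we obtain
$$\Delta_j(\chi Q_n/c_n)\approx\chi Q_n\Delta_jw_n\approx a_n\tilde\chi^2\Delta_j(\chi c_n)\approx a_n\Delta_j(\chi c_n).$$
The same holds with $c^\dagger$, $Q$ and $a$. Set $v=\Delta_j(\chi c^\dagger)$ and $v_n=\Delta_j(\chi c_n)-v$. The terms of $(\chi(c_{n+1}-c_n))''''$ in which $\chi$ is differentiated are bounded in $H^{s+1}$. So (24) gives
$$(v_{n+1}-v_n)''''\approx t\big(a_nv_n+(a_n-a)v\big).\tag{26}$$

*Step 3: an energy estimate.* All norms are now in $L^2(\mathbb R)$. By the frequency localization, there is an absolute constant $B\ge1$ with
$$B^{-1}4^j\|v_n\|\le\|v_n''\|\le B4^j\|v_n\|.$$
Choose $n_1$, independent of $j$, such that $\sup|a_n-a|\le\alpha/(2B^2)$ for $n\ge n_1$. For these $n$, (26) gives
$$\|v_{n+1}''\|^2-\|v_n''\|^2\ge2\langle(v_{n+1}-v_n)'''',v_n\rangle\ge2t\alpha\|v_n\|(\|v_n\|-E),$$
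where $E=\|v\|/(2B^2)+C2^{-j(s+1/2)}$.

Suppose that $\|v_n''\|>B4^jE$ for some $n\ge n_1$. Then $\|v_n\|>E$, and by induction $\|v_n''\|$ never decreases afterwards. This is impossible, since $v_n\to0$. Therefore
$$\|v_n\|\le B^2E\le\tfrac12\|v\|+C2^{-j(s+1/2)},\qquad n\ge n_1.$$
By Step 1, each of $c_0,\dots,c_{n_1}$ lies in $H_{\rm loc}^{s+4}$, so $v_{n_1}\approx-v$. Taking $n=n_1$ gives $\|v\|\le C2^{-j(s+1/2)}$. It follows that $\|\Delta_j(\chi c_n)\|\le C2^{-j(s+1/2)}$ for all $n$ and $j$. Hence $\chi c_n$ is bounded in $H^{s+1/4}$. □

The rates in [6] are stated under the source condition $c^\dagger-c_0=(A_0^*A_0)^\nu w$ with $\|w\|$ small. For the model problem, this condition does not even give convergence.

**THEOREM 11.** *Let $\nu>0$, $N\ge1$ and $\sigma>0$. Consider those $w\in H^1(0,1)$ for which $c^\dagger=c_0+(A_0^*A_0)^\nu w$ lies in $D(F)$ and the iterates (5) with exact data stay in $D(F)$ and converge weakly to $c^\dagger$. These $w$ form a meagre set.*

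*Proof.* Write $S_\nu=(A_0^*A_0)^\nu$. By Theorem 10, such a $w$ satisfies one of two conditions. Either $L(c_0+S_\nu w)=0$, or $S_\nu w$ is smooth on the closure of an open interval $I_0$ with rational endpoints on which $J\ne0$.

If $A_0h=0$, evaluating the first identity of (23) at a zero of $J$ gives $L'(c_0)h=0$. The nonzero functional $L'(c_0)$ therefore does not vanish on $\mathcal N(A_0)^\perp=\overline{\mathcal R(S_\nu)}$. So the analytic function $w\mapsto L(c_0+S_\nu w)$ is not constant, and its zero set is nowhere dense.

Now fix $I_0$, an integer $l\ge\nu$, and $h\in H^1(0,1)\setminus H_{\rm loc}^2(I_0)$. As $J\ne0$ on $I_0$, the identities (23) can be read backwards: $A_0^*A_0v\in H_{\rm loc}^{s+4}(I_0)$ implies $v\in H^s_{\rm loc}(I_0)$. Hence the element $(A_0^*A_0)^lh$ of $\mathcal R(S_\nu)$ is not in $H^{4l+2}(I_0)$. The closed sets
$$\{w:\|S_\nu w\|_{H^{4l+2}(I_0)}\le i\},\qquad i\in\mathbb N,$$
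thus lie in a proper subspace, so they are nowhere dense. Taking the union over $i$ and $I_0$ completes the proof. □

**REMARK 12.** These results are compatible with the computations in [6]. For the data used there, a rough quadrature in (22), on which no proof depends, gives $L(c^\dagger)\approx0.004$. The set $Z(c^\dagger)$ is then an interval of length about $0.003$ near $z=0.54$. The finest grid in [6] has width $1/64$ and does not resolve it. We do not decide whether the continuous iteration converges for that particular smooth coefficient.

## 5. CONCLUSION

For diffusion coefficient identification in the interior setting, with nowhere flat states, the Fréchet derivative can be frozen exactly when the gradients of the states span $\mathbb R^d$. The frozen cone condition is then necessary as well as sufficient for convergence to all nearby coefficients. With fewer than $d$ experiments, and in the one-dimensional model problem, no choice of parameters in (7) gives convergence for a generic coefficient, although the classical Landweber iteration converges locally.

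Two questions remain open. The equivalence is proved only when the coefficient is known near $\partial\Omega$. Failure under small source conditions of every order is proved only in one dimension, and only for the iteration (5).
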